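# Limits on the Overlap of Topics in 0-1 Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how large the overlap ε can be before the topics of an ε-separable model of 0-1 data can no longer be found exactly. We consider the varying-probability models of Bingham, Mannila and Seppänen. We assume that the $k$ topics have bounded size and nondegenerate probabilities, and that any two can be compared under little noise in a constant fraction of the documents. For these models the probe distance separates the topics up to overlap of order $1/k^2$, and not beyond. Any method based on itemset probabilities needs itemsets of size $\Omega((\varepsilon k)^{1/3})$. Any method at all needs $e^{\Omega(\varepsilon^2k)}/k$ documents once $\varepsilon k\ge100$. We also prove information-theoretic upper bounds for $\varepsilon\le c/\sqrt k$: the cube root is tight up to a logarithmic factor, and $O(k\log k)$ documents suffice.

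**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Contingency table analysis; H.2.8 [**Database Management**]: Database Applications—*Data mining*

**General Terms**

Algorithms, Theory

## 1. INTRODUCTION

The columns of a 0-1 table often fall into groups with a common hidden cause, such as the words belonging to one subject or the products bought for one purpose. These groups are called *topics*. They are seldom quite disjoint, since a topic occasionally produces an attribute of another. A model is ε-separable if such stray occurrences make up at most a fraction ε of each topic's output.

Bingham, Mannila and Seppänen [4] showed that their probe algorithm finds disjoint topics, even when the topic probabilities vary between documents. For overlapping topics with fixed probabilities they bounded the probe distance inside a topic by $2|U|k\varepsilon/\Delta$. Here $U$ is the set of attributes and $\Delta$ is the distinctiveness of the model. When topic sizes and $1/\Delta$ are bounded, this bound is small only for $\varepsilon\ll1/k^2$.

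In this paper we determine how far that tolerance can be raised. We work with varying-probability models satisfying three conditions, stated in Section 2. Topics have bounded size, their probabilities are nondegenerate, and any two are *exposed* in a constant fraction of the documents. The task is to recover the partition of the attributes into topics exactly. The answer depends on what the method may use, as Table 1 shows.

| Input of the method | Sufficient when | Can be insufficient when |
|---|---|---|
| a threshold on probe distances | $\varepsilon\le c/k^2$ | $\varepsilon\ge C/k^2$ |
| probabilities of itemsets of bounded size | $\varepsilon k=O(1)$ | $\varepsilon k\to\infty$ |
| polynomially many documents | $\varepsilon\le c/\sqrt k$ | $\varepsilon^2k/\log k\to\infty$ |

**Table 1: Tolerable overlap for large $k$, for the models of Section 2.**

The main results are the two lower bounds. The first applies to every method that sees the data only through itemset probabilities. This includes the ratio and probe algorithms, and frequent set methods [1] with a limit on the set size. We construct two models with different topics that agree *exactly* on all itemsets up to size of order $(\varepsilon k)^{1/3}$. The second applies to all methods. We construct two models with different topics whose documents are within total variation distance $ke^{-\varepsilon^2k/72}$. The upper bounds show that the exponent $1/3$ is correct for $\varepsilon\le c/\sqrt k$, and that $k^{-1/2}$ is the right threshold for the sample size. They do not come with fast algorithms.

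Section 2 defines the models, and Section 3 deals with the probe algorithm. The lower bounds are in Section 4 and the upper bounds in Section 5. Section 6 reviews related work, and Section 7 lists what remains open.

## 2. TOPIC MODELS

We follow [4]. A *varying-probability topic model* $\mathcal T=(\mathcal S,q)$ has a finite set $\mathcal S\subseteq[0,1]^k$, equipped with a probability distribution, and attribute probabilities $q(i,A)$ for $1\le i\le k$ and $A\in U$. To generate a document, draw $\bar s$ from $\mathcal S$ and switch each topic $i$ on ($z_i=1$) independently with probability $s_i$. Given $z$, the attributes are independent, with
$$\Pr(A=0\mid z)=\prod_i(1-q(i,A))^{z_i}.$$

The model is *ε-separable* with disjoint primary sets $U_1,\dots,U_k$ if
$$\sum_{A\notin U_i}q(i,A)\le\varepsilon\sum_{A\in U}q(i,A)\quad\text{for all }i.$$
We write $t(A)=i$ for $A\in U_i$. To *find the topics* is to output the family $\{U_1,\dots,U_k\}$. The probability of an itemset is the probability that all its attributes equal 1.

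Separability alone allows trivial obstacles. Two topics that are always on together behave as one, and an attribute that other topics nearly always set to 1 carries almost no information. We exclude such cases. Fix constants $m\ge3$ and $0<\alpha\le1/100$. The *noise* on $A$ under $\bar s$ is $\sum_{l\ne t(A)}s_lq(l,A)$. The vector $\bar s$ *exposes* two distinct topics $i,j$ if the noise on each attribute of $U_i\cup U_j$ is at most 1, and at least one of $s_i,s_j$ lies in $[\alpha,1-\alpha]$.

An ε-separable model is *admissible* if the following hold.

1. The sets $U_i$ partition $U$, $2\le|U_i|\le m$, and $\alpha\le q(i,A)\le1-\alpha$ for $A\in U_i$.
2. $\mathbb E\,s_i\ge\alpha$ for all $i$. Thus the distinctiveness $\min_A\mathbb E\,s_{t(A)}\,q(t(A),A)$ is at least $\alpha^2$.
3. Every pair of distinct topics is exposed with probability at least $\alpha$.

Exposure asks only one of the two topics to vary. If it asked both, the expected noise on $A$ over the vectors where that noise is at most 1 would give $\alpha^2\sum_{l\ne t(A)}q(l,A)\le1$. This is bounded conspiracy, which is a separate assumption in [4]. We do not assume it.

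Throughout, $k\ge2$ and $0<\varepsilon\le1/2$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m$ and $\alpha$. Separability and condition 1 imply
$$\sum_{A\notin U_i}q(i,A)\le2m\varepsilon.\tag{1}$$

In all our examples, each topic has three primary attributes of probability $1/2$, and its other probabilities sum to at most $3\varepsilon/2$. This ensures separability and condition 1. Off-topic probabilities that we do not mention are zero.

## 3. LIMITS OF THE PROBE ALGORITHM

The probe algorithm [4, 7] clusters the attributes using
$$d(A,B)=\sum_{C\ne A,B}|p(C\mid A)-p(C\mid B)|,$$
where $p(C\mid A)=\Pr(C=1\mid A=1)$. We take these probabilities to be exact. With varying topic probabilities, the order $\varepsilon k^2$ of the bound in [4] is attained.

THEOREM 1. *There are constants $c_1,c_2>0$ with the following properties. If $\varepsilon\le c_1/k^2$, then in every admissible model all distances within topics are smaller than all distances between topics. If $k\ge c_2$ and $\varepsilon\ge c_2/k^2$, this fails in some admissible model.*

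PROOF. By (1), setting the off-topic probabilities to zero changes a document with probability at most $2m\varepsilon k$. Every attribute has probability at least $\alpha^2$, so each distance changes by $O(\varepsilon k^2)$.

In the resulting model, distances within topics are 0. For $A\in U_i$ and $D\in U_j$ with $i\ne j$, a probe $C\in U_i\setminus\{A\}$ contributes $q(i,C)\Pr(z_i=0\mid z_j=1)$. Adding a probe from $U_j$ gives $d(A,D)\ge\alpha\Pr(z_i\ne z_j)\ge\alpha^3$. This proves the first claim.

For the second, take $A,B\in U_1$ and $D\in U_2$, and let $q(l,A)=\varepsilon$ for $l\ge3$. Use the two equally likely vectors $(\frac12,\frac12,0,\dots,0)$ and $(\frac12,\dots,\frac12)$. The first exposes every pair containing topic 1 or 2, and the second exposes the other pairs.

A probe $C\notin U_1\cup U_2$ is independent of $B$ and of $D$, so $d(B,D)\le4$. With $u=(1-\varepsilon/2)^{k-2}$, such a probe satisfies
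$$\Pr(C=1)=\tfrac18,\qquad\Pr(A=0)=\tfrac38(1+u),\qquad\Pr(A=0,C=1)\le\tfrac3{32}u.$$
Hence $p(C\mid A)-p(C\mid B)\ge\operatorname{cov}(A,C)\ge\frac3{64}(1-u)$. Summing over the $3(k-2)$ probes gives $d(A,B)=\Omega(\min(k,\varepsilon k^2))$, which exceeds 4 when $c_2$ is large. □

## 4. LOWER BOUNDS FOR FINDING TOPICS

Both constructions use a set $V$ of six attributes. In $\mathcal T$ and in $\mathcal T'$ these are the primary attributes of topics 1 and 2, but the two models split $V$ into triples in different ways. All other rows of $q$ are the same in the two models.

### 4.1 The size of the itemsets

The idea is to reproduce the effect of a topic by a signed combination of weak contributions from many others. We start with the coefficients of this combination. We use Markov's inequality for polynomials: if a polynomial of degree $d$ is bounded by 1 in absolute value on an interval of length $\ell$, then its derivative there is bounded by $2d^2/\ell$.

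LEMMA 1. *Let $r\ge1$ be an integer and $g=112r^3$. There are real numbers $\sigma_0,\dots,\sigma_g$ with $\sum|\sigma_\tau|\le3$ such that, for every polynomial $\pi$ of degree at most $r$,*
$$\sum_\tau\sigma_\tau\pi(\tau)=\pi(0),\qquad\sum_\tau\sigma_\tau2^{-\tau}\pi(\tau)=0.$$

PROOF. Suppose $|\pi|\le1$ at $1,2,\dots,4r^2$, and let $\lambda$ be the maximum of $|\pi|$ on $[0,4r^2]$. Markov's inequality gives $\lambda\le1+\lambda/2$, so $|\pi(0)|\le2$. By duality there are $S_1,\dots,S_{4r^2}$ with $\sum|S_j|\le2$ and $\sum S_j\pi(j)=\pi(0)$ for all $\pi$ of degree at most $r$.

Put $h=14(r+1)$ and $S(x)=\sum_jS_jx^{hj}$. This polynomial has degree at most $g$. By rescaling $\pi$, its coefficient sequence satisfies the first identity.

To obtain the second identity, let $f(x)=S(x)/(1-x)^{r+1}$. Let $f_r$ be the Taylor polynomial of $f$ of degree $r$ at $1/2$, and define
$$\sum_\tau\sigma_\tau x^\tau=S(x)-(1-x)^{r+1}f_r(x).$$
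A polynomial $\sum c_\tau x^\tau$ vanishes to order $r+1$ at $x_0\ne0$ exactly when $\sum c_\tau x_0^\tau\pi(\tau)=0$ for all $\pi$ of degree at most $r$. The subtracted term vanishes to this order at 1, and the difference does so at $1/2$. Thus both identities hold.

On the circle $|x-1/2|=1/4$ we have $|f|\le2(3/4)^h4^{r+1}$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $4^j$ times this bound. The absolute coefficients of $(x-1/2)^j$ sum to $(3/2)^j$. So the absolute coefficients of the subtracted term sum to at most
$$2^{r+1}\cdot2(3/4)^h4^{r+1}\sum_{j=0}^r6^j\le\tfrac25\bigl(48(3/4)^{14}\bigr)^{r+1}<1.\qquad\square$$

THEOREM 2. *Let $r\ge1$ be an integer and $\varepsilon k\ge1100r^3$. There are two admissible models with different topics that give the same probability to every itemset of size at most $r$.*

PROOF. Let $a=\lceil1/\varepsilon\rceil\le3/(2\varepsilon)$. To each $A\in V$ assign its own group of $ag$ topics, each of which gives $A$ the probability $1-2^{-1/a}\le\varepsilon$. This uses $2+6ag\le k$ topics.

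For $\tau\in\{0,\dots,g\}^V$, define a distribution $P_\tau$ of documents as follows. For each $A$, independently, a uniformly chosen set of $a\tau_A$ topics in the group of $A$ is on. All other topics are off. This is a mixture over 0-1 vectors $\bar s$. It is the same in both models, since topics 1 and 2 are off.

Fix an itemset $I$ with $|I|\le r$, and put $e_A=1$ if $A\in I$ and $e_A=0$ otherwise. Then
$$P_\tau(\text{all attributes of }I\text{ are }0)=\prod_{A\in V}\pi_A(\tau_A)\,2^{-e_A\tau_A}.\tag{2}$$
Here $\pi_A(\tau_A)$ is the probability that the group of $A$ produces none of its own primary attributes in $I$. It is the expectation of a product of at most $r$ factors $1-c_lz_l$. Any $j$ given topics of the group are all on with probability $\binom{a\tau_A}{j}/\binom{ag}{j}$. So $\pi_A$ is a polynomial of degree at most $r$, and $\pi_A(0)=1$.

Let $\nu_0$ be the unit mass at 0, and let $\nu_1=(\nu_0+\sigma)/2$. Then $\|\nu_1\|_1\le2$, and Lemma 1 gives
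$$\sum_{\tau=0}^g\nu_y(\tau)\pi_A(\tau)2^{-e\tau}=2^{-ey}\qquad(e,y\in\{0,1\}).\tag{3}$$
Define, using the topics of $\mathcal T$,
$$\mu(\tau)=\frac14\sum_{y\in\{0,1\}^2}\ \prod_{A\in V}\nu_{y_{t(A)}}(\tau_A).$$
This signed measure has total mass 1, and $\|\mu\|_1\le(1+8+8+64)/4<21$.

Let $P_*$ be the distribution of documents under the matrix of $\mathcal T$ and the vector $\bar s^*=(\frac12,\frac12,0,\dots,0)$. By (2) and (3), $P_*$ and $\sum_\tau\mu(\tau)P_\tau$ give the same value to the event that all attributes of $I$ are 0. By inclusion–exclusion, they agree on all itemsets of size at most $r$. Define $\mu'$ and $P'_*$ in the same way for $\mathcal T'$. Then
$$P_*+\sum_\tau(\mu'-\mu)_+(\tau)P_\tau\qquad\text{and}\qquad P'_*+\sum_\tau(\mu-\mu')_+(\tau)P_\tau$$
also agree on those itemsets. They are nonnegative measures with the same total mass, which is at most 22.

Normalize these two measures. Mix each in equal parts with the distribution given by $(0,0,\frac12,\dots,\frac12)$, which is the same in both models. The results are our two models.

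The vector $\bar s^*$ has probability at least $1/44$, and it exposes every pair containing topic 1 or 2. The added vector exposes all other pairs. Also $\mathbb E\,s_i\ge1/88$ for all $i$, so both models are admissible. □

In particular, for $\varepsilon\ge8800/k$ no method based on pairs of attributes can find the topics of every admissible model, even from unlimited data.

### 4.2 The number of documents

About $1/\varepsilon$ topics acting together can imitate another topic exactly. Their own attributes would reveal them, so we cover those attributes with noise from further topics. Each further topic can give about $\varepsilon^2$ to each attribute, which explains the exponent $\varepsilon^2k$. We use two separate teams of imitators, so that every pair of topics remains exposed.

THEOREM 3. *Let $\varepsilon k\ge100$. There are two admissible models with different topics whose document distributions are within total variation distance $ke^{-\varepsilon^2k/72}$. Any method that finds the topics of both with probability at least $2/3$ needs at least $e^{\varepsilon^2k/72}/(3k)$ documents.*

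PROOF. Let $a=\lceil2/\varepsilon\rceil\le3/\varepsilon$. The two splits of $V$ give four triples. A *team* has, for each triple, a group of $a$ *imitators*. Each imitator gives probability $1-2^{-1/a}\le\varepsilon/2$ to every attribute of its triple. A whole group that is on therefore sets each attribute of its triple to 1 independently with probability $1/2$.

The team also has $\lceil k/3\rceil$ *masks*. Each mask gives probability $\varepsilon/(8a)\ge\varepsilon^2/24$ to each of the $12a$ primary attributes of the team's imitators.

We use two teams. The number of topics needed is $2+8a+2\lceil k/3\rceil\le26/\varepsilon+2k/3\le k$. Call any remaining topics *spare*.

Each model picks one of six equally likely modes. Topic probabilities not mentioned are 0.

- *Real mode $h$*, for $h=1,2$. Topics 1 and 2 have probability $1/2$, and the masks of team $h$ have probability 1.
- *Fake mode $h$*, for $h=1,2$. The masks of team $h$ have probability 1. Take the two groups of team $h$ that correspond to the triples of the *other* model. Each is entirely on or entirely off, independently with equal probabilities.
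- *Imitator mode.* All imitators have probability $1/2$.
- *Mask mode.* All masks and spare topics have probability $1/2$.

A pair containing topic 1 or 2 is exposed in real mode $h$, where $h$ is chosen so that the pair contains no imitator of team $h$. Any other pair containing an imitator is exposed in imitator mode. The remaining pairs are exposed in mask mode. In each case the relevant noise is zero. As $\mathbb E\,s_i\ge1/12$ for all $i$, both models are admissible.

The imitator and mask modes give the same distribution in both models. Now compare real mode $h$ of one model with fake mode $h$ of the other. The values on $V$ have the same distribution and are independent of the output of the masks. Couple the two documents so that they agree on $V$ and on the output of the masks.

The documents can then differ only on the primary attributes of the imitators of team $h$. These attributes are 1 in both documents unless the masks miss one of them. This happens with probability at most
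$$12a(1-\varepsilon^2/24)^{k/3}\le ke^{-\varepsilon^2k/72}.$$
Averaging over the modes proves the first claim.

For $n$ documents the distance is at most $n$ times as large. Success with probability $2/3$ on both models requires it to be at least $1/3$. □

## 5. PROPERTIES OF A NOISE-CORRECTED PROBE

We now prove the matching upper bounds. Throughout this section the models are admissible and $\varepsilon\le c_3/\sqrt k$, for a small constant $c_3$. In this range the noise on an attribute can be estimated from the rest of the document. We use such estimates to build a statistic that distinguishes any two models with different topics.

We shall fix a large constant $M\ge18$, a small constant $\eta>0$, a large constant $\theta_0$, and finally $c_3$, in that order. Until the end of the proof of Lemma 3, implied constants do not depend on these choices. Put
$$\delta=4m\varepsilon,\qquad\theta=\theta_0+6\delta k/\alpha.$$
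By decreasing $c_3$ we can make $\delta$, $\delta^2k$ and $\delta\theta$ as small as we wish.

**Estimating the noise.** Let $b(l,C)=-\ln(1-q(l,C))$. Off-topic entries satisfy $b\le2q$, so (1) gives $\sum_{C\notin U_l}b(l,C)\le\delta$. Put
$$\beta_C=b(t(C),C)\in[\alpha,\ln(1/\alpha)],\qquad L_C=\sum_{l\ne t(C)}b(l,C)z_l.$$
Writing $x_C=1-C$, we have $\mathbb E(x_C\mid z)=\exp(-\beta_Cz_{t(C)}-L_C)$.

Fix a set $Q$ of four attributes, and choose one attribute $R_l\in U_l$ for each topic $l$. For $C\in Q$ define
$$Y_C=\sum_{l\ne t(C),\ R_l\notin Q}\frac{b(l,C)}{q(l,R_l)}\,R_l.$$
This is a linear form in the attributes outside $Q$. Its coefficients lie in $[0,\delta/\alpha]$, so $0\le Y_C\le\theta/6$.

LEMMA 2. *For every $z$ we have $|\mathbb E(Y_C\mid z)-L_C|\le\eta/2$. With conditional probability at least $1-e^{-5\sqrt\theta}$,*
$$|Y_C-L_C|\le\eta\quad\text{or}\quad\min(Y_C,L_C)>\sqrt\theta.\tag{4}$$

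PROOF. We have $0\le\mathbb E(R_l\mid z)-q(l,R_l)z_l\le L_{R_l}$, and $\sum_lL_{R_l}\le\delta k$. At most four terms are omitted because of $Q$. So the bias is at most $4\delta+\delta^2k/\alpha\le\eta/2$.

Let $\mu=\mathbb E(Y_C\mid z)$. By Bernstein's inequality, a deviation from $\mu$ larger than $u$ has probability at most
$$2\exp\Bigl(-\frac{\alpha u^2}{2\delta(\mu+u)}\Bigr).$$
Take $u=\eta/2$ if $\mu\le3\sqrt\theta$, and $u=\mu/2$ otherwise. In each case a deviation of at most $u$ implies (4). The fraction in the exponent is $\Omega(\eta^2\sqrt\theta/(\delta\theta))$, which exceeds $6\sqrt\theta$ when $\delta\theta$ is small. □

**The statistic.** Suppose that two models on $U$ have different topics. Name them $\mathcal T$ and $\mathcal T'$ so that some attributes $A,B$ share a topic in $\mathcal T$ but not in $\mathcal T'$. Primes refer to $\mathcal T'$.

Choose $A^*\ne A$ in the $\mathcal T'$-topic of $A$, and $B^*\ne B$ in the $\mathcal T'$-topic of $B$. Let $Q=\{A,B,A^*,B^*\}$. We use six forms: $Y_A$, $Y_B$, and $Y'_C$ for $C\in Q$. Their sum $\Lambda$ lies in $[0,\theta]$.

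Put $N_C=x_Ce^{Y_C}$ and $N'_C=x_Ce^{Y'_C}$. These are the indicators of absence, corrected for noise according to each model. For $C\in\{A,B\}$ define
$$D_C=Y_C-Y'_C,\qquad Z_C=\frac{1-N'_{C^*}}{q'(t'(C),C^*)},$$
$$\Phi_C(u)=(e^uN_C-1)(D_C+u-\beta'_CZ_C),$$
$$\Psi_C=(1+D_C+4N'_C/\alpha)(1+N'_{C^*}).$$
Finally, let
$$G=\Phi_A(0)\Phi_B(\beta_B)+\Phi_A(\beta_A)\Phi_B(0)-\sqrt\eta\,\Psi_A\Psi_B,$$
$$F=K(\Lambda)\,G+\frac{x_AJ(Y_A)+x_BJ(Y_B)}M.$$
Here $K:[0,\theta]\to[0,1]$ is any function that is at least $1/2$ on $[0,6M]$ and zero above $\sqrt\theta$. The function $J$ is any function with $\min(y,M)\le J(y)\le y$.

The intuition is as follows. Under $\mathcal T$, the attributes $A$ and $B$ follow the same topic, so each of the two products $\Phi_A\Phi_B$ has a factor with mean nearly zero. Under $\mathcal T'$, the probes $A^*$ and $B^*$ supply the signs that make both products essentially nonnegative. The term $\Psi_A\Psi_B$ absorbs the errors. The last term of $F$ detects the case where $\mathcal T$ predicts heavy noise that is not there.

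LEMMA 3. *There is a constant $\gamma>0$, and a choice of $M$ and $\eta$, such that for all large enough $\theta_0$ and correspondingly small $c_3$,*
$$\mathbb E_{\mathcal T'}F-\mathbb E_{\mathcal T}F\ge\gamma.$$

PROOF. Write $\langle\cdot\rangle$ for expectation given $z$ and all attributes outside $Q$. Under this conditioning the six forms are constant, and the four attributes of $Q$ are independent.

Call a document, together with its $z$, *good* if (4) holds for the forms that belong to the generating model. Each of the six exponentials occurs at most once in each term of $G$, so $K(\Lambda)G=O(\theta^2e^{\sqrt\theta})$. By Lemma 2, documents that are not good contribute at most $\eta$ in absolute value to the expectation of $K(\Lambda)G$, once $\theta_0$ is large. When estimating $\langle G\rangle$ we may therefore assume that the document is good and that $\Lambda\le\sqrt\theta$. The first alternative of (4) then holds.

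*The expectation under $\mathcal T$.* Let $i=t(A)=t(B)$. For $C\in\{A,B\}$,
$$\langle N_C\rangle=e^{-\beta_Cz_i}(1+O(\eta))\ge\alpha/2,\qquad\langle N'_C\rangle=e^{-D_C}\langle N_C\rangle.$$
Since $D+2e^{-D}\ge|D|$ for all real $D$, it follows that
$$\langle\Psi_C\rangle\ge(1+|D_C|)(1+\langle N'_{C^*}\rangle).$$
Thus $\langle\Phi_C(u)\rangle=O(\langle\Psi_C\rangle)$ for $u\in\{0,\beta_C\}$, and the bound improves to $O(\eta\langle\Psi_C\rangle)$ when $u=\beta_Cz_i$. For either value of $z_i$, each of the two products has one factor with the improved bound. Hence
$$\langle G\rangle\le(O(\eta)-\sqrt\eta)\langle\Psi_A\rangle\langle\Psi_B\rangle\le0.$$
For every $z$ we also have $\mathbb E(x_CJ(Y_C)\mid z)\le e^{-L_C}(L_C+\eta)\le1$. Therefore
$$\mathbb E_{\mathcal T}F\le2/M+\eta.\tag{5}$$

*The value of $\langle G\rangle$ under $\mathcal T'$.* For $C\in\{A,B\}$ put
$$v_C=Y_C-L'_C-\beta'_Cz_{t'(C)}.$$
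Then $\langle N_C\rangle=e^{v_C}$. Also $\langle Z_C\rangle=z_{t'(C)}+O(\eta)$, so $D_C-\beta'_C\langle Z_C\rangle=v_C+O(\eta)$.

Let $\varphi(v)=v(e^v-1)\ge0$ and $\omega(v)=(1+|v|)(1+e^v)$. For $u\in\{0,\beta_C\}$ we get
$$\langle\Phi_C(u)\rangle=\varphi(v_C+u)+O(\eta\,\omega(v_C)).$$
Both $\varphi(v_C+u)$ and $\langle\Psi_C\rangle$ are $O(\omega(v_C))$. Hence
$$\langle G\rangle=\varphi(v_A)\varphi(v_B+\beta_B)+\varphi(v_A+\beta_A)\varphi(v_B)+O(\sqrt\eta)\,\omega(v_A)\omega(v_B).$$

Call $(0,0)$ and $(-\beta_A,-\beta_B)$ the *centers*. They differ by at least $\alpha$ in each coordinate. Call $(v_A,v_B)$ *far* if its distance from both centers, in the maximum norm, is at least $\alpha/4$.

If the point is far, then in at least one of the two products both arguments of $\varphi$ have absolute value at least $\alpha/4$. Indeed, $v_C$ and $v_C+\beta_C$ cannot both be smaller than this, so a small argument in each product would put the point near a center.

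We have $\varphi(v)=\Omega(\omega(v))$ for $|v|\ge\alpha/4$, and bounded shifts change $\omega$ by bounded factors. So there is a constant $\gamma_1>0$ such that, for small $\eta$,
$$\langle G\rangle\ge\gamma_1\ \text{ at far points},\qquad\langle G\rangle\ge-O(\sqrt\eta)\ \text{ at all points}.\tag{6}$$
For the second bound, note that $\omega$ is bounded near the centers.

*Far points have constant probability.* With probability at least $\alpha$, the vector $\bar s$ exposes $t'(A)$ and $t'(B)$. Fix such a vector. By symmetry, assume that $s_j\in[\alpha,1-\alpha]$ for $j=t'(A)$. Put $\bar v_C=\mathbb E(v_C\mid z)$.

Changing $z_j$ from 0 to 1 changes the mean of any attribute $R$ by at most $q'(j,R)$. These numbers sum to at most $m+1$, so the means of $Y_A$ and $Y_B$ change by $O(\delta)$. Consequently $\bar v_A$ decreases by at least $\alpha-O(\delta)$, while $\bar v_B$ changes by $O(\delta)$.

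The two resulting points cannot both be within $\alpha/3$ of the same center, because of the first coordinate. They cannot be within $\alpha/3$ of different centers, because of the second. So, whatever the other topics do, with probability at least $\alpha$ the point $(\bar v_A,\bar v_B)$ is at distance at least $\alpha/3$ from both centers.

By exposure, the contribution of the topics other than $j$ to $\sum_{C\in Q}L'_C$ has mean at most 8. It is therefore at most 16 with probability at least $1/2$, and it is independent of $z_j$. Topic $j$ adds at most $\delta\le1$. Altogether, with probability at least $\alpha^2/2$, the vector $z$ gives both the distance $\alpha/3$ and the bounds $L'_C\le17$ for $C\in Q$.

Given such a $z$, each form has variance at most $k\delta^2/\alpha^2$. By Chebyshev's inequality, with probability at least $1/2$ all six forms are within $\eta/2\le\alpha/12$ of their means. Then the document is good, $(v_A,v_B)$ is far, and $Y'_C\le18$ for all $C\in Q$. There are two cases.

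- If $Y_A,Y_B\le M$, then $\Lambda\le6M$, and (6) gives $\langle F\rangle\ge\gamma_1/2$.
- Otherwise $K(\Lambda)\langle G\rangle\ge0$, and the last term of $F$ has conditional mean at least $\alpha e^{-17}$.

The last term of $F$ is never negative. Using (6) on the remaining good documents, we obtain
$$\mathbb E_{\mathcal T'}F\ge2\gamma-O(\sqrt\eta),\qquad\text{where }\ 2\gamma=\frac{\alpha^2}4\min(\gamma_1/2,\ \alpha e^{-17}).$$
Together with (5), this proves the lemma for large $M$ and small $\eta$. □

The two upper bounds follow from different choices of $K$ and $J$.

THEOREM 4. *If $\varepsilon\le c_3/\sqrt k$, the topics of every admissible model can be found from $O(k\log k)$ documents with probability at least $2/3$.*

PROOF. Take $K(y)=\max(0,1-y/(12M))$ and $J(y)=\min(y,M)$, with $\sqrt{\theta_0}\ge12M$. Then $F$ is bounded by a constant. It is also Lipschitz, with a constant independent of $k$, in the values of the six forms and in its six parameters. These parameters are $\beta_C$, $\beta'_C$ and $q'(t'(C),C^*)$ for $C\in\{A,B\}$.

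Let $\mathcal F$ be the family of all such statistics, over all pairs of admissible models. A member is specified by four attributes and $O(k)$ bounded real numbers. Changing each number by at most $\xi$ changes $F$ uniformly by $O(k\xi)$. So $\mathcal F$ has a uniform $\gamma/12$-net of size $e^{O(k\log k)}$.

By Hoeffding's inequality and a union bound, $O(k\log k)$ documents estimate all the expectations in $\mathcal F$ within $\gamma/3$, with probability at least $2/3$.

Output the topics of any admissible model whose expectations are all within $\gamma/3$ of these estimates. The true model qualifies. By Lemma 3, every model that qualifies has the same topics. □

For itemsets we need $F$ to be a polynomial in the attributes. Undoing noise of size up to $H$ takes degree about $H$. Isolating the documents with $\Lambda\le H$ takes degree about $\sqrt{\theta/H}$. Balancing the two gives the cube root.

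THEOREM 5. *If $\varepsilon\le c_3/\sqrt k$, there is an integer*
$$r=O\bigl((2+\varepsilon k)^{1/3}\log^{2/3}(2+\varepsilon k)\bigr)$$
*such that any two admissible models that agree on all itemsets of size at most $r$ have the same topics.*

PROOF. Put $H=\theta^{1/3}(\ln\theta)^{2/3}$, $d=\lceil2H\rceil$, $n=\lceil4H\rceil$ and $r=2d+4n+6$. Since $\theta=O(2+\varepsilon k)$, the number $r$ has the stated order. Take $\theta_0$ so large that $6M\le H\le\sqrt\theta$ and the estimates below hold.

Suppose that $\mathcal T$ and $\mathcal T'$ have different topics but agree on the itemsets of size at most $r$. They then give the same expectation to every polynomial of degree at most $r$ in the attributes.

*The polynomials.* With $T_d$ the Chebyshev polynomial, define
$$\tilde K(y)=\left(\frac{T_d(1+(H-y)/\theta)}{T_d(1+H/\theta)}\right)^2.$$
Then $\tilde K(0)=1$ and $0\le\tilde K\le1$ on $[0,\theta]$. For $0\le u\le1/4$ we have
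$$T_d(1+u)\ge\tfrac12(1+\sqrt{2u})^d\ge\tfrac12e^{d\sqrt u}.$$
As $d\sqrt{H/\theta}\ge2\ln\theta$, this gives $\tilde K\le4\theta^{-4}$ on $[H,\theta]$. Markov's inequality bounds the derivative of $\tilde K$ by $8d^2/\theta$, so $\tilde K\ge1/2$ on $[0,6M]$.

Let $e_n(y)=\sum_{j\le n}y^j/j!$. On $[0,\theta]$,
$$0\le e_n(y)\le\min(e^y,\ e\theta^n)\le\min(e^y,\ e^{\sqrt\theta}).\tag{7}$$
For $0\le y\le H$, the Poisson tail bound gives $1-e^{-y}e_n(y)\le e^{(e-1)y-n}\le e^{-2H}$.

Let $F$ be the statistic with $J(y)=y$, and with $K=\tilde K$ on $[0,H]$ and $K=0$ above $H$. Obtain $\tilde F$ from $F$ by replacing $K$ with $\tilde K$, and the exponential of each of the six forms with $e_n$. Then $\tilde F$ has degree at most $r$, so its two expectations are equal.

*The error.* When $\Lambda\le H$, we have $|\tilde F-F|=O(\theta^2e^He^{-2H})$. When $\Lambda>H$, the difference is at most $O(\theta^{-2})$ times a sum of a bounded number of products
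$$\Pi=\Pi_1\Pi_2,\qquad\Pi_1=\prod_{C\in I}x_Ce_n(Y_C),\qquad\Pi_2=\prod_{C\in I'}x_Ce_n(Y'_C),$$
where $I\subseteq\{A,B\}$ and $I'\subseteq Q$ are disjoint. We claim that $\mathbb E\,\Pi=O(1)$ under both models.

On a good document under $\mathcal T$, (4) and (7) show that each factor of $\Pi_1$ has conditional mean at most 2. The same holds for the factors of $\Pi_2$ under $\mathcal T'$. The documents that are not good have probability at most $4e^{-5\sqrt\theta}$. Both $\Pi$ and $\Pi_2$ are at most $e^{4\sqrt\theta}$, so these documents contribute at most 1.

Since $\Pi$ and $\Pi_2$ are nonnegative polynomials of degree at most $r$,
$$\mathbb E_{\mathcal T'}\Pi=\mathbb E_{\mathcal T}\Pi\le4\,\mathbb E_{\mathcal T}\Pi_2+1=4\,\mathbb E_{\mathcal T'}\Pi_2+1\le4\cdot17+1.$$
This proves the claim.

Under either model, therefore, $\mathbb E|\tilde F-F|=O(\theta^2e^{-H}+\theta^{-2})<\gamma/2$. The two expectations of $F$ then differ by less than $\gamma$, contradicting Lemma 3. □

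## 6. RELATED WORK

The closest work is that of Bingham et al. [4], whose models and questions we have adopted. They took ε-separability from Papadimitriou et al. [15] and the probe distance from Das et al. [7]. A sequel [16] studies topic identification through the lift of attribute pairs. We know of no earlier lower bound in terms of ε and $k$ for these models, and no earlier guarantee reaching overlap $k^{-1/2}$ under our conditions.

The models are noisy-OR networks. Kearns and Mansour [11] recover networks of bounded fan-in under restrictions on the parameters. Halpern and Sontag [9] learn the parameters of a given network, and Jernite et al. [10] find the structure by tests on quartets. Arora et al. [3] use pairs and triples of attributes for networks with random weights. These papers assume independent hidden causes. Halpern et al. [8] allow dependence, but assume that an attribute with a single cause is supplied for each topic. Theorem 2 shows that with dependent topics, small overlap and exposure cannot replace such assumptions for methods of bounded order.

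Identifiability from the full distribution has been studied for latent class models by Allman et al. [2], and for Boolean factor models by Lin and Xu [12]. Chen and Moitra [5] ask which order of moments determines a mixture of subcubes or of product distributions. Cui and Xu [6] treat continuous latent variables with an unrestricted distribution. They offset a change of parameters by a change of the latent distribution, and they obtain upper bounds by conditioning on all but a few responses. Both devices have counterparts in our proofs, although their model and bounds are different.

The first step of Lemma 1 is the dual form of the argument of Nisan and Szegedy [14] for the degree of OR. The use of Chebyshev polynomials to study small intersections follows the approximate inclusion–exclusion of Linial and Nisan [13]. Those problems have square-root thresholds. Here the cube root arises because polynomials and exponentially weighted polynomials must be matched at the same time. Using a second attribute as an independent measurement of a hidden cause is familiar from tetrad tests [17]. The selection rule in Theorem 4 is the minimum distance method of Yatracos [18].

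## 7. CONCLUSIONS

We have located three limits on the overlap of admissible varying-probability topic models. Probe distances separate the topics up to order $1/k^2$, and itemsets of bounded size determine them up to order $1/k$. Polynomially many documents determine them up to $1/\sqrt k$, within a factor of order $\sqrt{\log k}$. For $\varepsilon\le c_3/\sqrt k$, the itemset size required grows as the cube root of $\varepsilon k$, within a logarithmic factor.

Several questions remain. We have not closed the two logarithmic gaps, nor determined the required itemset size when $\varepsilon\gg k^{-1/2}$. We do not know whether a polynomial-time algorithm can reach the tolerance of Theorem 4. Our lower bounds concern exact recovery, and they rely on varying topic probabilities and unbounded conspiracy. They limit what can be learned from small itemsets or small samples, and do not refute the identifiability conjecture of [4].

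## 8. REFERENCES

[1] R. Agrawal, T. Imielinski, and A. Swami. Mining association rules between sets of items in large databases. In *SIGMOD '93*, pages 207–216, 1993.

[2] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132, 2009.

[3] S. Arora, R. Ge, T. Ma, and A. Risteski. Provable learning of noisy-or networks. In *STOC 2017*, 2017.

[4] E. Bingham, H. Mannila, and J. K. Seppänen. Topics in 0-1 data. In *KDD 2002*, pages 450–455, 2002.

[5] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC 2019*, 2019.

[6] C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

[7] G. Das, H. Mannila, and P. Ronkainen. Similarity of attributes by external probes. In *KDD '98*, pages 23–29, 1998.

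[8] Y. Halpern, S. Horng, and D. Sontag. Anchored discrete factor analysis. arXiv:1511.03299, 2015.

[9] Y. Halpern and D. Sontag. Unsupervised learning of noisy-or Bayesian networks. In *UAI 2013*, 2013.

[10] Y. Jernite, Y. Halpern, and D. Sontag. Discovering hidden variables in noisy-or networks using quartet tests. In *NIPS 2013*, 2013.

[11] M. Kearns and Y. Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. In *UAI '98*, 1998.

[12] M. Lin and G. Xu. Characterizing identifiability in Boolean factor models. arXiv:2610.02682, 2026.

[13] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[15] C. H. Papadimitriou, P. Raghavan, H. Tamaki, and S. Vempala. Latent semantic indexing: A probabilistic analysis. In *PODS '98*, pages 159–168, 1998.

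[16] J. K. Seppänen, E. Bingham, and H. Mannila. A simple algorithm for topic identification in 0-1 data. In *PKDD 2003*, 2003.

[17] R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, 7:191–246, 2006.

[18] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.
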